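# AN ALL-OR-NOTHING STORAGE THRESHOLD FOR CONTINUOUSLY CHOSEN LEAST SQUARES PRECONDITIONERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Least squares problems with an $m\times n$-matrix $A$, $I\le A^TA\le\kappa I$, are solved in exact arithmetic by conjugate gradients with a preconditioner $UA^T$. The positive definite matrix $U$ is determined by $D$ stored real parameters. The maps from $A$ to the parameters and from the parameters to $U$ are deterministic and continuous, but otherwise arbitrary. We find the best worst-case error after $k\le n$ steps for all $n$, $k$, $\kappa$ and $D$. There is an explicit threshold $D^*(n,k)=n^2/(2k)+O(n)$. Below it, no preconditioner improves at all on the Chebyshev bound of the unpreconditioned method. At the threshold, a block diagonal $U$ gives termination in $k$ steps for every such $A$ and every right-hand side.

**Key words.** linear least squares problems, preconditioning, conjugate gradients, storage, rank-one updates, nonlinear widths

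**AMS subject classifications.** 65F08, 65F10, 65F20, 41A46

## 1. Introduction.

Suppose that $\|b-Ax\|$ is to be minimized for many vectors $b$ and one matrix $A\in R^{m\times n}$ of rank $n$. It then pays to keep some information about $A$ in the form of a preconditioner for the conjugate gradient (cg) method [14]. Mohsen and Stoer [16] use rank-one updates to build preconditioners $H=UA^T$ with a symmetric positive definite (s.p.d.) matrix $U$. They judge these by a condition number, and they prefer them to rank-two updates because the storage is halved. This raises a question that does not depend on any updating formula: how fast can cg be made with a given amount of storage, if the format of $U$ is left free?

Optimal preconditioners have mostly been studied for a fixed format and with the condition number as objective. See [7] for diagonal matrices, [10] for prescribed sparsity patterns and [11] for corrections of low rank. The lower bounds for iterative solvers in [18, 1, 3, 20] concern methods that are not allowed to preprocess the matrix. A lower bound on the number of bits of a preconditioner in a statistical regression problem is given in [24, Appendix C.7]. The closest upper bound that we know is due to Eberly et al. [5]. Their block Hankel factorization represents an inverse by $O(n^2/k)$ numbers and applies it with $O(k)$ matrix-vector products.

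In this paper, the question is answered exactly for the worst case over all $A$ with $I\le A^TA\le\kappa I$. We assume exact arithmetic, and we require the preconditioner to be encoded and decoded by deterministic continuous maps. For $1\le k\le n$, split $n=n_1+\dots+n_k$ into integers that differ by at most one, and put

$$D^*(n,k):=\sum_{i=1}^k\frac{n_i(n_i+1)}2-k,\qquad \varepsilon_k(\kappa):=1\Big/T_k\Big(\frac{\kappa+1}{\kappa-1}\Big),\tag{1.1}$$

where $T_k$ is the Chebyshev polynomial. The number $\varepsilon_k(\kappa)$ is the classical error bound for $k$ steps without preconditioning. Theorem 4.2 states that the best error bound attainable with $D$ parameters is

$$\varepsilon_k(\kappa)\quad\text{if }D<D^*(n,k),\qquad\qquad 0\quad\text{if }D\ge D^*(n,k).$$

For instance, let $n=10^4$ and $k=100$. Then $504\,899$ parameters give no improvement in the worst case, however they are used, whereas $504\,900$ parameters give the exact solution.

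The way of counting parameters is that of DeVore, Howard and Micchelli [4], and the use of the mapping degree is modelled on the computation of widths of balls [22]. The main new step is a continuous grouping of the preconditioned eigenvalues into $k$ clusters, which is possible whenever the Chebyshev bound is beaten (Section 3). The matching construction (Section 4) solves a block multiplicative inverse eigenvalue problem; compare [13, 8] for related inverse problems. Block diagonal preconditioners that leave few distinct eigenvalues are known for saddle point matrices [17], but here the matrix need not have any structure. In Section 5, the threshold is compared with the storage needed by rank-one updates and by arbitrary exact solvers.

## 2. Preconditioners with limited storage.

Fix $m\ge n$, $1\le k\le n$ and $\kappa>1$. The space $\mathcal S$ of real symmetric $n\times n$-matrices has dimension $d:=n(n+1)/2$. Inequalities in $\mathcal S$ refer to the semidefinite order, and $X<Y$ means that $Y-X$ is s.p.d. Let

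$$\Omega:=\{M\in\mathcal S: I\le M\le\kappa I\},\qquad \mathcal A:=\{A\in R^{m\times n}:A^TA\in\Omega\}.$$

For $A\in\mathcal A$ we write $M=A^TA$, and $\bar x$ denotes the least squares solution.

The matrices $H=UA^T$ with s.p.d. $U$ are exactly those called $A$-related in [16, Proposition 2.3]. With this preconditioner and $x_0=0$, the $k$th cg iterate satisfies

$$\|A(\bar x-x_k)\|=\min_{p\in\Pi_k}\|A\,p(UM)\bar x\|,$$

where $\Pi_k$ is the set of real polynomials of degree at most $k$ with $p(0)=1$. The rank-one method of [16], started with $H_0=H$, has the same iterates [16, Corollary 4.5 and Theorem 4.6]. We measure the quality of $U$ by

$$e_k(A,U):=\sup_{\bar x\ne0}\ \min_{p\in\Pi_k}\frac{\|A\,p(UM)\bar x\|}{\|A\bar x\|}.$$

The matrix $UM$ is self-adjoint for the scalar product $x^TMy$ and has positive eigenvalues. Hence $e_k(A,U)=0$ if at most $k$ of these are distinct.

Recall that a compact metric space has *dimension at most $D$* if it has finite open covers by arbitrarily small sets such that no point lies in more than $D+1$ of them. Every compact subset of $R^D$ has this property [15]. We call a rule

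$$A\mapsto U_A=U(\Phi(A))$$

a *scheme with storage $D$* if $\Phi$ maps $\mathcal A$ continuously into a compact metric space $P$ of dimension at most $D$, and $U$ maps $P$ continuously into the s.p.d. matrices. The cost of evaluating these maps is not restricted. Some regularity has to be assumed, since otherwise all digits of $M$ could be packed into one real number.

Block Jacobi scaling and factorized approximate inverses with a fixed pattern are schemes in this sense, with $D$ the number of stored entries. So is every continuous choice of an s.p.d. matrix $U_A$ with $\operatorname{rk}(U_A-I)\le s$, with $D=ns$. In that case $P$ is the set of the matrices $U_A$, so that no continuous factorization is needed.

The first proposition gives a spectral obstruction to beating the Chebyshev bound. Its extremal weights are classical [9]. Let

$$\xi_j:=\frac{\kappa+1}2-\frac{\kappa-1}2\cos\frac{j\pi}k,\qquad j=0,\dots,k.\tag{2.1}$$

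PROPOSITION 2.1. *For $A\in\mathcal A$ we have $e_k(A,I)\le\varepsilon_k(\kappa)$. If $U$ is s.p.d. and $UM$ has eigenvalues $\mu_0,\dots,\mu_k$ with*

$$\frac{\mu_j}{\mu_{j-1}}\ge\frac{\xi_j}{\xi_{j-1}},\qquad j=1,\dots,k,\tag{2.2}$$

*then $e_k(A,U)\ge\varepsilon_k(\kappa)$.*

*Proof.* The polynomial $p_*(x):=\varepsilon_k(\kappa)\,T_k\big((\kappa+1-2x)/(\kappa-1)\big)$ belongs to $\Pi_k$ and is bounded in modulus by $\varepsilon_k(\kappa)$ on $[1,\kappa]$. This proves the first assertion.

Let $\ell_j$ be the value at $0$ of the $j$th Lagrange polynomial for the nodes $\mu_0<\dots<\mu_k$. It has the sign $(-1)^j$, and

$$|\ell_j|=\prod_{i<j}\frac1{\mu_j/\mu_i-1}\ \prod_{i>j}\frac1{1-\mu_j/\mu_i}.$$

Put $L(\mu):=\sum_j|\ell_j|$. By (2.2), each factor is at most the corresponding factor for the nodes $\xi_j$, so $L(\mu)\le L(\xi)$. Since $p_*(\xi_j)=(-1)^j\varepsilon_k(\kappa)$, interpolation of $p_*$ gives $1=\varepsilon_k(\kappa)L(\xi)$.

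Now take $M$-orthonormal eigenvectors $v_j$ for the $\mu_j$, and put $w_j:=|\ell_j|/L(\mu)$ and $\bar x:=\sum_j\sqrt{w_j}\,v_j$. Then $\|A\bar x\|=1$, and every $p\in\Pi_k$ satisfies

$$1=\sum_j\ell_jp(\mu_j)\le L(\mu)\Big(\sum_jw_jp(\mu_j)^2\Big)^{1/2}\le\frac{\|A\,p(UM)\bar x\|}{\varepsilon_k(\kappa)}.\qquad\square$$

The number $D^*(n,k)$ enters through the count of conditions for multiple eigenvalues due to von Neumann and Wigner [19].

PROPOSITION 2.2. *Let $\mathcal R$ be a finite union of affine subspaces of $\mathcal S$ of dimension at most $D<D^*(n,k)$. Then the matrices $RCR$, where $R\in\mathcal R$ and $C\in\mathcal S$ has at most $k$ distinct eigenvalues, form a set of measure zero in $\mathcal S$.*

*Proof.* Each such $C$ can be written as $\sum_{i=1}^kc_iQ_i$, where the $Q_i$ are orthogonal projectors of ranks $r_i\ge1$ with sum $I$. For fixed ranks, the tuples $(c_i,Q_i)_i$ form a smooth manifold of dimension

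$$k+\sum_{i<j}r_ir_j=d-\Big(\sum_i\frac{r_i(r_i+1)}2-k\Big)\le d-D^*(n,k),$$

because $\sum r_i^2$ is smallest when the ranks differ by at most one. So the set in question is a finite union of smooth images of manifolds of dimension less than $d$. □

## 3. Grouping the eigenvalues continuously.

Proposition 2.2 concerns exact multiplicities, whereas we want to exclude even the slightest improvement on $\varepsilon_k(\kappa)$. The link is that a spectrum which admits no chain (2.2) can be divided into $k$ short groups. Replacing each group by one point yields a matrix with at most $k$ distinct eigenvalues.

The difficulty is that such a division jumps as the matrix varies, and that averaging two divisions can create more than $k$ groups. We therefore let the dividing points move continuously, and we merge two groups whenever a dividing point meets an eigenvalue. In this section, $1=\xi_0<\xi_1<\dots<\xi_k=\kappa$ may be arbitrary.

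PROPOSITION 3.1. *Let $B$ be a continuous map from $\Omega$ into the s.p.d. $n\times n$-matrices. Suppose that no $B(M)$ has eigenvalues satisfying (2.2). Then there is a continuous map $C:\Omega\to\mathcal S$ such that every $C(M)$ has at most $k$ distinct eigenvalues and*

$$\kappa^{-1/2}B(M)<C(M)<\kappa^{1/2}B(M).\tag{3.1}$$

*Proof.* 1. Let $t_1(M)\le\dots\le t_n(M)$ be the logarithms of the eigenvalues of $B(M)$, and let $\Sigma(M)$ be the set of these numbers. Put $g_j:=\log(\xi_j/\xi_{j-1})$, so that $\sum_jg_j=\log\kappa$. The function

$$M\mapsto\max_{i_0,\dots,i_k}\ \min_{1\le j\le k}\big(t_{i_j}(M)-t_{i_{j-1}}(M)-g_j\big)$$

is continuous and negative on the compact set $\Omega$. Hence there is an $\eta$ with $0<2\eta<\min_jg_j$ such that no $\Sigma(M)$ contains numbers $s_0,\dots,s_k$ with

$$s_j-s_{j-1}\ge g_j-2\eta,\qquad j=1,\dots,k.\tag{3.2}$$

2. We define the dividing points. Let

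$$\nu_M(y):=\begin{cases}\min\{t\in\Sigma(M):t\ge y\},&y\le t_n(M),\\ y,&y>t_n(M).\end{cases}$$

This function is nondecreasing in $y$, and $\nu_M(y)\ge y$. Put $y_0(M):=t_1(M)-1$ and

$$y_j(M):=\frac1\eta\int_0^\eta\nu_M\big(y_{j-1}(M)-u\big)\,du+g_j-\eta,\qquad j=1,\dots,k.$$

The function $(M,y)\mapsto\nu_M(y)$ is locally bounded, and it is continuous wherever $y\notin\Sigma(M)$. By induction and dominated convergence, all $y_j$ are continuous on $\Omega$. Omitting the argument $M$, we have by monotonicity

$$\nu(y_{j-1}-\eta)+g_j-\eta\ \le\ y_j\ \le\ \nu(y_{j-1})+g_j-\eta.\tag{3.3}$$

This has three consequences.

(a) $y_0<y_1<\dots<y_k$. Indeed, $y_j\ge y_{j-1}+g_j-2\eta$.

(b) Two elements of $\Sigma\cap[y_{j-1},y_j]$ differ by less than $g_j$. Indeed, both lie in $[\nu(y_{j-1}),y_j]$, and the right inequality in (3.3) applies.

(c) $\Sigma\subset(y_0,y_k)$. Otherwise $y_k\le t_n$, so that all $s_j:=\nu(y_j-\eta)$, $0\le j\le k$, belong to $\Sigma$. The left inequality in (3.3) then gives $s_j\ge y_j-\eta\ge s_{j-1}+g_j-2\eta$, which is the excluded relation (3.2).

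Let $Q_j(M)$ be the spectral projector of $B(M)$ for the eigenvalues whose logarithms lie in $(y_{j-1}(M),y_j(M)]$. By (a) and (c), $Q_1+\dots+Q_k=I$. These projectors need not be continuous in $M$.

3. We construct $C$ near a given $M_0\in\Omega$. Let $0=j_0<j_1<\dots<j_r=k$ be the indices $j$ with $y_j(M_0)\notin\Sigma(M_0)$. At $M_0$, all dividing points strictly between $y_{j_{l-1}}$ and $y_{j_l}$ belong to $\Sigma$. Applying (b) to the successive intervals, we see that two elements of $\Sigma\cap(y_{j_{l-1}},y_{j_l})$ differ by less than

$$\sum_{j_{l-1}<j\le j_l}g_j\le\log\kappa.$$

So there is a number $c_l>0$ with

$$\kappa^{-1/2}e^{t_i}<c_l<\kappa^{1/2}e^{t_i}\qquad\text{whenever } t_i\in(y_{j_{l-1}},y_{j_l}).\tag{3.4}$$

For $M$ in a small neighborhood of $M_0$, the points $y_{j_l}(M)$ stay outside $\Sigma(M)$, the sets of indices $i$ in (3.4) do not change, and (3.4) remains true. The spectral projectors of these separated groups of eigenvalues are continuous there. Hence

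$$C_{M_0}(M):=\sum_{l=1}^rc_l\sum_{j_{l-1}<j\le j_l}Q_j(M)$$

is continuous in this neighborhood and satisfies (3.1).

4. Cover $\Omega$ by finitely many such neighborhoods, and combine the maps $C_{M_0}$ by a subordinate partition of unity. The resulting map $C$ is continuous, and (3.1) is preserved by convex combinations. At a given $M$, all the local maps are linear combinations of the same projectors $Q_1(M),\dots,Q_k(M)$. Therefore $C(M)$ has at most $k$ distinct eigenvalues. □

We can now show that, below the threshold, every pattern of $k+1$ eigenvalues survives preconditioning for some matrix, possibly in stretched form.

THEOREM 3.2. *Let $A\mapsto U_A$ be a scheme with storage $D<D^*(n,k)$, and let $1=\xi_0<\dots<\xi_k=\kappa$. Then there is an $A\in\mathcal A$ such that $U_AA^TA$ has eigenvalues satisfying (2.2).*

*Proof.* Suppose that there is none. For $M\in\Omega$ put

$$A(M):=\begin{bmatrix}M^{1/2}\\0\end{bmatrix}\in\mathcal A,\qquad a(M):=\Phi(A(M)),$$

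and for $a\in P$ put $R(a):=U(a)^{-1/2}$. The s.p.d. matrix

$$B(M):=R(a(M))^{-1}M\,R(a(M))^{-1}$$

is similar to $U_{A(M)}M$. So Proposition 3.1 provides a map $C$, and by congruence $F(M):=R(a(M))\,C(M)\,R(a(M))$ satisfies

$$\kappa^{-1/2}M<F(M)<\kappa^{1/2}M,\qquad M\in\Omega.\tag{3.5}$$

Choose a finite cover of $P$ by small nonempty open sets, with no point in more than $D+1$ of them. Take a point $a_i$ in each set and a subordinate partition of unity $\varphi_i$. Then $\tilde R(a):=\sum_i\varphi_i(a)R(a_i)$ takes its values in a finite union of affine subspaces of dimension at most $D$. It tends uniformly to $R$ as the cover becomes finer. Since $\Omega$ is compact, we can arrange that (3.5) also holds for the continuous map

$$\tilde F(M):=\tilde R(a(M))\,C(M)\,\tilde R(a(M)).$$

By Proposition 2.2, $\tilde F(\Omega)$ has measure zero.

On the other hand, all maps $F_\theta(M):=(1-\theta)M+\theta\tilde F(M)$, $0\le\theta\le1$, satisfy (3.5). If $F_\theta(M)=\sqrt\kappa\,I$, it follows that $I<M<\kappa I$, so $M$ is an interior point of $\Omega$. Thus the homotopy omits the value $\sqrt\kappa\,I$ on the boundary of $\Omega$. Since $\sqrt\kappa\,I$ is interior to $\Omega$, the Brouwer degree of $\tilde F$ at this value equals that of the identity, which is $1$. The degree is the same at all nearby values. Hence $\tilde F(\Omega)$ contains a neighborhood of $\sqrt\kappa\,I$, a contradiction. □

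## 4. The optimal preconditioner and the main theorem.

It remains to show that $D^*(n,k)$ parameters suffice for termination. Partition $M\in\Omega$ into $k\times k$ blocks according to $n=n_1+\dots+n_k$. Let $S_1,\dots,S_k$ be the pivot blocks of block Gaussian elimination. Since $S_i^{-1}$ is a diagonal block of the inverse of a principal submatrix of $M$, we have $I\le S_i\le\kappa I$.

For small $\delta>0$, the preconditioner $\operatorname{diag}(\delta^iS_i^{-1})$ produces $k$ tight clusters of eigenvalues. We correct the blocks so that each cluster becomes a point, and we normalize them in order to save $k$ parameters.

Let $\mathcal X$ be the compact convex set of tuples $X=(X_1,\dots,X_k)$ of symmetric $n_i\times n_i$-matrices with $\frac12I\le X_i\le2\kappa I$. We use the norm $\max_i\|X_i\|$ and write $\tau_i:=\operatorname{tr}X_i$. The $l$th block row of a matrix $Y$ is denoted by $Y_l$.

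**Algorithm:** *Let $M\in\Omega$ and $\delta>0$ be given. Start with $X:=(S_1,\dots,S_k)$.*

1. For $i=1,\dots,k$, determine $Y=Y^{(i)}\in R^{n\times n_i}$ from $Y_i=I$ and

$$\begin{aligned}(MY)_l&=\delta^{\,i-l}(\tau_i/\tau_l)X_lY_l,&&l<i,\\ \delta^{\,l-i}(MY)_l&=(\tau_i/\tau_l)X_lY_l,&&l>i,\end{aligned}\tag{4.1}$$

and put $\Psi_i(\delta,X,M):=(MY^{(i)})_i$.

2. Replace $X$ by $\Psi(\delta,X,M)$ and repeat step 1.

3. With the limit $X$ of this iteration, put

$$U:=\operatorname{diag}\big(\delta^{\,l}(X_l/\tau_l)^{-1}\big)_{l=1,\dots,k}.\tag{4.2}$$

THEOREM 4.1. *There is a $\delta>0$, depending only on $n$, $k$ and $\kappa$, such that the algorithm is well defined and converges for all $M\in\Omega$. Its limit depends continuously on $M$, and $UM$ has exactly the $k$ distinct eigenvalues $\delta^i\tau_i$. The rule (4.2), applied to $M=A^TA$, is a scheme with storage $D^*(n,k)$.*

*Proof.* 1. The equations (4.1) form a square linear system for the $Y_l$, $l\ne i$. For $\delta=0$ they reduce to $Y_l=0$ for $l>i$ and $(MY)_l=0$ for $l<i$. This system is nonsingular, and its solution gives

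$$\Psi_i(0,X,M)=S_i.\tag{4.3}$$

By compactness, (4.1) is nonsingular for all $(X,M)\in\mathcal X\times\Omega$ if $|\delta|$ is small. Then $\Psi$ is a rational function of $(\delta,X,M)$ without poles on this set. For $\delta\ne0$ we have

$$Y^TMY=\Psi_i+\sum_{l\ne i}\delta^{\,i-l}(\tau_i/\tau_l)\,Y_l^TX_lY_l,$$

so $\Psi_i$ is symmetric.

2. By (4.3), the derivative of $\Psi$ with respect to $X$ vanishes at $\delta=0$. We can therefore fix $0<\delta<1/(4\kappa n)$ so that, on all of $\mathcal X\times\Omega$, this derivative has norm at most $1/2$ and $\|\Psi_i-S_i\|\le1/2$ for every $i$. Then $\Psi(\delta,\cdot,M)$ is a contraction of $\mathcal X$ into itself, uniformly in $M$. The iteration converges to its unique fixed point, and this point is continuous in $M$.

3. At the fixed point, $(MY^{(i)})_i=X_i$. Together with (4.1), this says that $MY^{(i)}=\delta^i\tau_i\,U^{-1}Y^{(i)}$. As $Y^{(i)}$ has rank $n_i$, the number $\delta^i\tau_i$ is an eigenvalue of $UM$ of multiplicity at least $n_i$. These numbers are distinct, because $1/2\le\tau_i\le2\kappa n$ and $\delta<1/(4\kappa n)$. Since $\sum n_i=n$, there are no other eigenvalues.

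4. The matrix $U$ is a continuous function of the s.p.d. blocks $X_l/\tau_l$, which have trace one. These tuples range over a compact subset of an affine space of dimension $\sum_l\big(n_l(n_l+1)/2-1\big)=D^*(n,k)$. □

THEOREM 4.2. *Let $m\ge n\ge k\ge1$ and $\kappa>1$, and let $D\ge0$ be an integer. Then*

$$\min\ \sup_{A\in\mathcal A}\ e_k(A,U_A)=\begin{cases}\varepsilon_k(\kappa),&D<D^*(n,k),\\[2pt]0,&D\ge D^*(n,k),\end{cases}$$

*where the minimum is taken over all schemes with storage $D$, that is, over the continuous rules defined in Section 2. It is attained by $U_A=I$ in the first case and by (4.2) in the second.*

*Proof.* Let $D<D^*(n,k)$. Theorem 3.2 with the nodes (2.1) and Proposition 2.1 show that every scheme has $e_k(A,U_A)\ge\varepsilon_k(\kappa)$ for some $A\in\mathcal A$. The constant scheme $U_A=I$ needs no storage and attains this bound by Proposition 2.1. The second case follows from Theorem 4.1. □

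COROLLARY 4.3. *Let $0<\varepsilon<1$. The least number of steps for which some scheme with storage $D$ guarantees the relative error $\varepsilon$, for all $A\in\mathcal A$ and all $b$, is*

$$\min\{1\le k\le n:\ \varepsilon_k(\kappa)\le\varepsilon\ \text{ or }\ D^*(n,k)\le D\}.$$

If $r$ is the remainder of $n$ on division by $k$, then

$$D^*(n,k)=\frac{n^2}{2k}+\frac n2-k+\frac{r(k-r)}{2k}.\tag{4.4}$$

So for $n\ll D\ll n^2$, large $\kappa$ and small $\varepsilon$, the optimal number of steps is about $\min\big(\tfrac12\sqrt\kappa\log(2/\varepsilon),\ n^2/(2D)\big)$.

COROLLARY 4.4. *For every scheme with storage $D<n(n+1)/2-1$ there is an $A\in\mathcal A$ for which the ratio of the extreme eigenvalues of $U_AA^TA$ is at least $\kappa$.*

*Proof.* Take $k=1$ in Theorem 3.2. □

Thus a continuous rule cannot lower the worst-case condition number until it has room for all of $M$ up to a scalar factor. A fraction of about $1/k$ of that storage already gives termination in $k$ steps. The condition number does not detect this gain.

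REMARK 4.5. The proofs carry over to complex matrices. The Hermitian matrices have real dimension $n^2$, and the manifold in Proposition 2.2 has dimension $k+n^2-\sum r_i^2$. The threshold becomes $\sum n_i^2-k$ real parameters.

## 5. Comparison with rank-one updating and with other solvers.

The preconditioners in [16] have the form $U=cI+\sum_{i=1}^s\pm u_iu_i^T$, with one stored vector for each iteration step. If $M$ has simple eigenvalues, then those of $UM$ have multiplicity at most $s+1$, since $UM-cM$ has rank at most $s$; compare [6]. Termination in $k$ steps for all $b$ thus requires $s\ge n/k-1$. For $k\ll n$, these vectors contain about twice as many numbers as the optimal scheme stores.

EXAMPLE 5.1. In [16, Example 5.2] there are at most $35^2$ unknowns. The first system takes 158 steps, and with the resulting 158 updates the second takes 123. By (4.4), $D^*(n,4)\le n(n+4)/8<158\,n$. In exact arithmetic, the storage for those 158 vectors would therefore suffice to solve every later system in four steps.

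That about $n/k$ suitably chosen vectors are enough follows from Thompson's description of the spectra attainable by perturbations of restricted rank [21]. The next result finds such vectors, up to a factor of two in their number, from the solves themselves. It makes one update per right-hand side instead of one per step.

Suppose that cg has been run to termination. Its Krylov space is spanned by the nonzero components of $\bar x$ in the eigenspaces of $UM$. The Ritz pairs of this space thus give eigenvalues $\theta_1<\dots<\theta_N$ and $M$-orthonormal eigenvectors $v_1,\dots,v_N$. With $i$ and $l$ running from $1$ to $\lfloor N/2\rfloor$, put

$$U^+:=U+uu^T,\qquad u:=\sum_ic_iv_{2i-1},\qquad c_i^2:=\frac{\prod_l(\theta_{2l}-\theta_{2i-1})}{\prod_{l\ne i}(\theta_{2l-1}-\theta_{2i-1})}.\tag{5.1}$$

The expression for $c_i^2$ is Löwner's formula (see [12]). It is positive because the $\theta_j$ are increasing.

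PROPOSITION 5.2. *Let $A$ have rank $n$ and distinct singular values, and let $b_1,b_2,\dots$ be independent random vectors with densities. Start with $U=I$, solve each problem exactly by cg, and apply (5.1) after each solve. Then, with probability one, the $t$th problem takes $\lceil n/2^j\rceil\le\lceil2n/(t+1)\rceil$ steps, where $2^j\le t<2^{j+1}$.*

*Proof.* We have $U^+M=UM+uu^TM$. This matrix agrees with $UM$ on the $M$-orthogonal complement of the vectors $v_{2i-1}$. On their span it is represented by $\operatorname{diag}(\theta_{2i-1})+cc^T$, whose characteristic polynomial is

$$\prod_l(\theta_{2l-1}-z)+\sum_ic_i^2\prod_{l\ne i}(\theta_{2l-1}-z)=\prod_l(\theta_{2l}-z).$$

Indeed, both sides have the same leading coefficient and agree at all $z=\theta_{2i-1}$. So the update moves one copy of each $\theta_{2i-1}$ to $\theta_{2i}$.

Since $U$ depends only on earlier right-hand sides, $\bar x$ has, with probability one, a nonzero component in every eigenspace of $UM$. Then the $\theta_i$ are all the distinct eigenvalues, and the solve takes $N$ steps.

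We claim that before problem $2^j$ there are $\lceil n/2^j\rceil$ distinct eigenvalues, and that all of them except possibly the largest have multiplicity $2^j$. This holds for $j=0$. If it holds for $j$, the next $2^j$ solves all find the same numbers $\theta_i$. Their updates remove every $\theta_{2i-1}$, $i\le\lfloor N/2\rfloor$, and raise the multiplicity of $\theta_{2i}$ by $2^j$. This proves the claim for $j+1$, and with it the proposition. □

Finally, one may ask whether stored data could be used better than in a fixed preconditioner. For exact solution, the saving is small. An *exact solver with storage $D$* consists of a continuous map $\Phi$ from $\Omega$ into a compact metric space of dimension at most $D$, together with a deterministic procedure. The procedure receives $\Phi(M)$ and $g\in R^n$, forms adaptively chosen products $Mz$, and returns $M^{-1}g$ for all $M\in\Omega$ and all $g$. It need not be linear or continuous.

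THEOREM 5.3. *Let $1\le k\le n$. The least storage $D$ of an exact solver that uses at most $k-1$ products satisfies*

$$D^*(n,k)+k-n+\lfloor n/k\rfloor\ \le\ D\ \le\ D^*(n,k)+k.$$

The proof simulates the solver on successive inputs. This device is familiar from lower bounds for algorithms with a finite advice string [23, 2], and we replace counting by dimension. Two facts on nonempty compact metric spaces of finite dimension are used [15, Theorems VI 7 and III 2]:

(i) A continuous map $X\to Y$ has a nonempty fiber of dimension at least $\dim X-\dim Y$.

(ii) If $X$ is a countable union of compact sets, then one of them has the dimension of $X$.

*Proof.* For the upper bound, store the blocks $X_l$ of Theorem 4.1 without normalization. Then the $k$ eigenvalues of $UM$ are known, and $M^{-1}g=q(UM)Ug$, where $q$ has degree at most $k-1$ and interpolates $1/x$ at them.

For the lower bound, we maintain a nonempty compact set $F\subset\Omega$ on which $\Phi$ is constant, and a subspace $V\subset R^n$ on which all $M\in F$ agree. By (i), we can start with $V=\{0\}$ and $\dim F\ge d-D$. If $\dim V=j$ and $z\notin V$, then all vectors $Mz$, $M\in F$, lie in the affine space

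$$E:=\{y:\ v^Ty=z^TMv\text{ for all }v\in V\}$$

of dimension $n-j$. By (i), we can pass to a fiber of $M\mapsto Mz$ and adjoin $z$ to $V$ while lowering $\dim F$ by at most $n-j$. We call $n-j$ the full price. The full prices for $j=0,\dots,n-1$ add up to $d$.

As long as $V\ne R^n$, we carry out the following round. Choose $g\notin MV$ and run the solver. A product with $z\in V$ has the same value for all $M\in F$. For $z\notin V$, the set

$$L:=E\cap(MV+\operatorname{span}\{g\})$$

is a line, because for each real $c$ there is exactly one $v\in V$ with $Mv+cg\in E$. The set $F':=\{M\in F:Mz\in L\}$ is closed. By (ii), either $F'$ or a compact subset of $F\setminus F'$ has the dimension of $F$.

- In the first case, pass to a fiber within $F'$, adjoin $z$ at a price of at most $1$, and end the round.
- In the second case, pass to a fiber within that subset, adjoin $z$ at no more than the full price, and continue. Since $Mz\notin L$, we still have $g\notin MV$.

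If the solver reaches its output $x$, then $Mx=g$ for all $M\in F$, and $x\notin V$. We adjoin $x$ at price $0$ and end the round.

Each round raises $\dim V$ by at least $1$ and at most $k$. If $tk\le n$, round $t$ therefore takes place. It ends either with price at most $1$ at some $j\le tk-2$, or with price $0$ at some $j\le tk-1$. In both cases it saves at least $n+1-tk$ against the full price. When $V=R^n$, the set $F$ is a point. Hence

$$D\ge\sum_{t=1}^{\lfloor n/k\rfloor}(n+1-tk)=\sum_{i=1}^k\frac{n_i(n_i-1)}2+\lfloor n/k\rfloor,$$

which is the asserted bound. □

## 6. Limitations and further discussion.

Theorem 4.2 concerns the worst case over all matrices with a given bound on the condition number. It does not conflict with the success of multigrid methods or incomplete factorizations on special classes. It shows that any guarantee better than $\varepsilon_k(\kappa)$ for a continuous rule below the threshold must use a further property of the matrices.

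All dependence of $U$ on $A$ counts as storage. A preconditioner such as SSOR, which reads the entries of $M$ when it is applied, therefore has large storage in this sense. Inner iterations that are polynomials in $UM$ are covered, provided that their degree is included in $k$.

We have not determined the optimal error for randomized rules, for discontinuous rules such as pivoting, or for methods that alternate between several stored preconditioners. Theorem 5.3 covers the last class only when the solution is required to be exact.

The constructions in Sections 4 and 5 assume exact arithmetic, and we make no claim about their behavior under rounding. The eigenvalues produced by (4.2) are spread over a ratio of order $\delta^{1-k}$, and rounding will split them. Moreover, $k$ applications of (4.2) cost about $n^2$ operations, so the saving over a dense inverse is in storage and not in arithmetic. It remains open how the threshold changes when the encoding and decoding maps must have moderate Lipschitz constants.
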